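\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\usepackage[square,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\CD}{\mathrm{CD}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{d_{TV}}

\title{Detecting Correlations under Information Constraints:\\ A Short Proof of the Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{ds} proved that identifying one of $k$ nearly uncorrelated distributions, each within a factor $1\pm\rho$ of a common center, takes $\tilde\Omega(k/(n\rho^2))$ bits of communication when every machine holds $n$ samples. Their memory and communication bounds for detecting correlations all rest on this theorem. We give an elementary proof of it, about two pages long, under the same hypotheses and for arbitrary interactive protocols. The idea is to stop each likelihood ratio when it first leaves a small interval around $1$. After that, the inequalities of Azuma, Jensen and Pinsker suffice. The proof also replaces the logarithmic loss in the original bound by its square root.
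\end{abstract}

\section{Introduction}

Suppose that exactly one pair of coordinates of a random vector in $\{-1,1\}^d$ has correlation $\rho$. About $\log(d)/\rho^2$ samples reveal the pair, but the obvious algorithm keeps a counter for each of the $\binom d2$ candidates. Can much less memory, or much less communication, be enough?

\citet{ds} showed that for small $\rho$ the answer is no. They deduced this from a general theorem about $k$ distributions whose densities, relative to a common center, are close to $1$ and nearly uncorrelated. The difficulty is that these densities need not be independent: for pairwise correlations, all $\binom d2$ of them are functions of the same $d$ bits.

The original proof has many stages. It reduces to binary-valued densities, encodes clipped likelihood ratios in two layers of auxiliary random bits, and bounds the entropy of the first layer by a hybrid argument. It then applies a strong data processing inequality \citep{ag}, converts mutual information to Hellinger distance \citep{bjks}, and corrects for the bias caused by clipping. Finally, it passes from one party to many through the inequality of \citet{jayram}, as used by \citet{bgmnw}.

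This paper contributes the following:
\begin{itemize}
\item A direct proof of the general theorem, which needs none of these auxiliary constructions or imported results. It has one construction, a stopped likelihood ratio, and three short lemmas.
\item A slightly stronger conclusion, with explicit constants. The factor $\log(k/(n\rho^2))$ in the communication bound and the factor $\log k$ in the memory bound are replaced by their square roots.
\end{itemize}

\subsection*{Related Work}

We know of no proof of the general theorem other than the original one. Several ingredients of ours have appeared before:
\begin{itemize}
\item \emph{From the original proof.} \citet{ds} use their correlation hypothesis as we do, by expanding a product and paying a factor $1+1/n$ per sample. We also take from them the scale of the cutoff, the observation that there need be no more parties than bits, the count behind the last assertion of Theorem~\ref{thm:main}, and the deductions of Theorems~\ref{thm:mem} and~\ref{thm:binary}.
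\item \emph{Conditional means from exponential moments.} The last step of Lemma~\ref{lem:single} is a standard proof of the level-1 inequality (see \citealp[Chapter~5]{od}). \citet{how} and \citet{acst} use such inequalities in distributed estimation. Their sub-Gaussian bounds assume independent coordinates, which are not available here. \citet{dh} develop a related framework and obtain from it another proof for one particular correlation problem.
\item \emph{Splitting a divergence among the parties.} The decomposition in Lemma~\ref{lem:multi} appears in the work of \citet[Lemma~3.8]{gron} on the AND function, where the main obstacle is that its terms are unbounded. \citet{how} expand the divergence in the opposite direction in a similar way.
\item \emph{Stopping.} Stopping a martingale to keep it bounded is classical. In memory lower bounds, \citet{raz} stops computation paths in a similar spirit.
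\end{itemize}
What we add is the observation that stopping each of the $k$ likelihood ratios at its own time lets these simple arguments run under the correlation hypothesis alone.

Section~\ref{sec:prelim} fixes the model, Section~\ref{sec:main} states the results, and Section~\ref{sec:ideas} explains the argument. Appendix~\ref{sec:proofs} contains the complete proofs.

\section{Preliminaries}\label{sec:prelim}

Throughout, $k\ge2$, $[k]=\{1,\dots,k\}$, and $\mu_0,\dots,\mu_k$ are distributions on a measurable space $\Omega$. We write $\mu^n$ for the $n$-fold product of $\mu$, and $\|\cdot\|$ for the Euclidean norm.

\subsection{Communication protocols and memory-limited algorithms}

A deterministic broadcast protocol is a binary tree. Each internal node names a party and a Boolean function of that party's input, whose value is broadcast and selects the next node. Each leaf carries an output. The inputs that reach a given leaf form a \emph{rectangle} $A_1\times\dots\times A_m$, where $A_j$ is the set of inputs of party $j$ consistent with the bits it sent. A randomized protocol, with public or private coins, becomes deterministic once the coins are fixed. The \emph{communication complexity} is the largest number of bits ever sent.

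\begin{definition}
In an \emph{$(m,n)$-protocol}, each of $m$ parties holds $n$ samples. A \emph{$(t,s,\ell)$-algorithm} reads a sequence of $t$ samples $\ell$ times in order, keeps $s$ bits of state between samples, and computes its output from its final state. Either one \emph{identifies $\{\mu_1,\dots,\mu_k\}$ with error $\varepsilon$} if, for every $i\in[k]$, it outputs $i$ with probability at least $1-\varepsilon$ when all samples are drawn independently from $\mu_i$.
\end{definition}

\subsection{Centered families of distributions}

\begin{definition}
For $0<\rho<1$, the family $\{\mu_1,\dots,\mu_k\}$ is \emph{$\CD(\rho)$ with center $\mu_0$} if $|\mu_i(E)-\mu_0(E)|\le\rho\,\mu_0(E)$ for all events $E$ and all $i\in[k]$.
\end{definition}

For such a family we put $\varphi_i=d\mu_i/d\mu_0-1$. Then $\E_{\mu_0}\varphi_i=0$, and we may take $|\varphi_i|\le\rho$ everywhere.

\section{Main results}\label{sec:main}

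\subsection{A General Theorem}

\begin{theorem}\label{thm:main}
Let $\{\mu_1,\dots,\mu_k\}$ be $\CD(\rho)$ with center $\mu_0$, and let $m,n\ge1$ be integers. Suppose that $\rho\le(n\ln k)^{-1/2}/100$ and
\begin{equation}\label{eq:corr}
\sum_{S\subseteq[k]:\,|S|\ge2}(\rho\sqrt n)^{-|S|}\,\Bigl|\E_{\mu_0}\prod_{i\in S}\varphi_i\Bigr|\le\frac1n .
\end{equation}
Then every $(m,n)$-protocol that identifies the family with error $1/3$ has communication complexity at least
\[
\frac{k}{3000\,n\rho^2\sqrt{\ln(k/(n\rho^2))}} .
\]
For \eqref{eq:corr} to hold it is enough that, for some integer $\ell\ge2$, its terms with $|S|\le\ell$ vanish and $n\ge k^{2(\ell+1)/(\ell-1)}$.
\end{theorem}

The logarithm here exceeds $1$, so this contains Theorem~1 of \citet{ds}, which is the same statement with unspecified constants and without the square root. Passing the memory state from party to party gives the corresponding strengthening of their Theorem~2.

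\begin{theorem}\label{thm:mem}
If a family satisfies the hypotheses of Theorem~\ref{thm:main} for some $n$, then every $(t,s,\ell)$-algorithm that identifies it with error $1/3$ has
\[
ts\ell\ge\frac{k}{24000\,\rho^2\sqrt{\ln k}} .
\]
\end{theorem}

\subsection{Binary Vectors}

For a nonempty $I\subseteq[d]$, let $\mu_{I,\rho}(x)=2^{-d}(1+\rho\prod_{i\in I}x_i)$ on $\{-1,1\}^d$.

\begin{theorem}\label{thm:binary}
Let $\mathcal U$ consist of $k\ge2$ distinct nonempty subsets of $[d]$, and consider the family $\{\mu_{I,\rho}:I\in\mathcal U\}$. The bound of Theorem~\ref{thm:main} holds for it whenever $n\ge k^6$ and $\rho\le(n\ln k)^{-1/2}/100$. The bound of Theorem~\ref{thm:mem} holds for it whenever $\rho\le k^{-3}(\ln k)^{-1/2}/100$.
\end{theorem}

In this range of $\rho$, finding a correlated pair therefore requires $ts\ell=\Omega\bigl(d^2/(\rho^2\sqrt{\log d})\bigr)$.

\begin{remark}[Gaussian data]
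Dagan and Shamir obtain their Gaussian bounds by applying the general theorem to truncated Gaussians. Theorem~\ref{thm:main} can be substituted in that reduction, which we do not repeat.
\end{remark}

\section{Proof Ideas}\label{sec:ideas}

Under $\mu_0^n$, the likelihood ratio $\prod_r(1+\varphi_i(x_r))$ of one party's samples evolves as a martingale. We freeze it as soon as its distance from $1$ exceeds a threshold $\alpha$, slightly larger than $\rho\sqrt n$. Call the final value $W_i$. Stopping preserves the mean, so $W_i$ is the density of a probability distribution $\nu_i$. This distribution has three useful properties.
\begin{itemize}
\item \emph{Freezing is rare.} The protocol therefore behaves almost identically on $\nu_i$ and on $\mu_i^n$.
\item \emph{Given the past, each increment is a bounded multiple of $\varphi_i(x_r)$.} Condition \eqref{eq:corr} then says that the joint exponential moment of the $k$ increments obeys the usual bound for independent variables, up to a factor $1+1/n$. All $n$ steps together lose only a factor $e$. Hence conditioning on an event of probability $2^{-b}$ moves the mean of $(W_1,\dots,W_k)$ by a squared distance of $\tilde O(n\rho^2)(b+1)$.
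\item \emph{$W_i$ is always at least $1/2$.} The log-likelihood ratio of a transcript is a sum over the parties, and this lower bound lets us expand each term to second order. Under the center, the linear terms have mean zero, and the quadratic terms are the squared distances just bounded.
\end{itemize}
So for a $B$-bit protocol, the $k$ divergences from the central transcript distribution add up to $\tilde O(n\rho^2B)$. Identification requires this sum to be $\Omega(k)$.

\appendix

\section{Proofs}\label{sec:proofs}

\subsection{Proof Preliminaries}

Write $\TV(P,Q)=\sup_E|P(E)-Q(E)|$ and $\KL(P\|Q)=\E_P\ln(dP/dQ)$. Besides Jensen's inequality, we use these textbook facts:
\begin{itemize}
\item $\TV(P^m,Q^m)\le m\,\TV(P,Q)$, and $\TV(P,Q)^2\le\frac12\KL(P\|Q)$ (Pinsker).
\item A distribution on $N$ points has entropy at most $\ln N$.
\item A martingale with increments in $[-c,c]$ satisfies $\Pr[|M_n-M_0|>a]\le2e^{-a^2/(2nc^2)}$ for $a>0$ (Azuma).
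\end{itemize}
We also use
\begin{equation}\label{eq:log}
\ln(1+u)\ge u-u^2\qquad(u\ge-1/2).
\end{equation}
This holds because the difference of the two sides vanishes at $0$ and has derivative $u(1+2u)/(1+u)$.

\subsection{Proof of Theorem~\ref{thm:main}}

Set
\[
\sigma=\rho\sqrt n,\qquad \Lambda=\ln(k/\sigma^2),\qquad \alpha=4\sigma\sqrt\Lambda .
\]
The hypothesis $\sigma^2\ln k\le10^{-4}$ gives $\sigma^2\le1/5000$. Hence $\Lambda\ge1$ and $\sigma^2\Lambda\le10^{-4}+(\ln5000)/5000<1/256$, so that $4\rho\le4\sigma\le\alpha\le1/4$.

Let $(x_1,\dots,x_n)$ have distribution $\nu_0:=\mu_0^n$. For each $i\in[k]$, define $W_{i,0}=1$ and
\[
W_{i,r}=\begin{cases}
W_{i,r-1}\,(1+\varphi_i(x_r))&\text{if }|W_{i,r-1}-1|\le\alpha,\\
W_{i,r-1}&\text{otherwise.}
\end{cases}
\]
Thus $W_{i,r}-W_{i,r-1}=h_{i,r}\,\varphi_i(x_r)$, where $h_{i,r}\in[0,2]$ depends only on $x_1,\dots,x_{r-1}$. In particular, the process is a martingale with increments in $[-2\rho,2\rho]$. Its final value $W_i:=W_{i,n}$ satisfies
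\begin{equation}\label{eq:bounded}
\E_{\nu_0}W_i=1,\qquad |W_i-1|\le\alpha+2\rho\le2\alpha\le1/2 .
\end{equation}
Let $\nu_i$ be the distribution on $\Omega^n$ with density $W_i$ relative to $\nu_0$. For an event $A$ with $\nu_0(A)>0$, define $a(A)\in\mathbb R^k$ by
\[
a_i(A)=\frac{\nu_i(A)}{\nu_0(A)}-1=\E_{\nu_0}[W_i-1\mid A].
\]
By \eqref{eq:bounded}, $|a_i(A)|\le2\alpha\le1/2$. The three properties of Section~\ref{sec:ideas} take the following form.

\begin{lemma}\label{lem:close}
For every $i\in[k]$, $\TV(\mu_i^n,\nu_i)\le\sigma^2/k$.
\end{lemma}

\begin{lemma}\label{lem:single}
For every event $A\subseteq\Omega^n$ with $\nu_0(A)>0$,
\[
\|a(A)\|^2\le16\alpha\sigma\Bigl(1+\ln\frac1{\nu_0(A)}\Bigr).
\]
\end{lemma}

\begin{lemma}\label{lem:multi}
Consider a deterministic $(m,n)$-protocol that sends at most $B$ bits. For $0\le i\le k$, let $Q_i$ be the distribution of the leaf reached when the parties' inputs are drawn independently from $\nu_i$. Then
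\[
\sum_{i=1}^k\KL(Q_0\|Q_i)\le16\alpha\sigma\,(m+B).
\]
\end{lemma}

We first deduce the theorem. Take a protocol with error $1/3$ and communication complexity $B$. Fix its coins so that its success probability, averaged over $i\in[k]$, is still at least $2/3$. A constant output has average success probability at most $1/2$, so $B\ge1$.

We may assume that $m\le B$. To see this, rename the speaker at each node by its rank in order of first appearance on the path from the root. The new protocol involves only parties numbered at most $B$. The renaming merely permutes the sides of each leaf's rectangle, so for i.i.d.\ inputs every leaf keeps its probability.

Let $E_i$ be the set of leaves with output $i$. By Lemma~\ref{lem:close}, the success probability under $\mu_i$ is at most
\[
Q_i(E_i)+m\sigma^2/k\le Q_0(E_i)+\TV(Q_0,Q_i)+B\sigma^2/k .
\]
Average over $i$, and put $\beta=B\sigma^2\sqrt\Lambda/k$. The sets $E_i$ are disjoint, so Pinsker's inequality, concavity of the square root and Lemma~\ref{lem:multi} give
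\[
\frac23\le\frac1k+\sqrt{\frac{16\alpha\sigma\cdot2B}{2k}}+\frac{B\sigma^2}{k}\le\frac12+8\sqrt\beta+\beta .
\]
This forces $\beta\ge1/3000$, which is the claimed bound.

It remains to check the sufficient condition for \eqref{eq:corr}. For $q\ge\ell+1$ we have $n\ge k^{2(\ell+1)/(\ell-1)}\ge k^{2q/(q-2)}$, that is, $k^qn^{-q/2}\le1/n$. There are at most $k^q/q!$ terms with $|S|=q$, and each is at most $n^{-q/2}$. The sum in \eqref{eq:corr} is therefore at most $\frac1n\sum_{q\ge3}1/q!\le1/n$. \qed

\subsubsection{Proof of Lemma~\ref{lem:close}}

Let $F$ be the event $|W_i-1|>\alpha$. Outside $F$ the process was never frozen, so there $W_i$ equals $L_i:=\prod_{r=1}^n(1+\varphi_i(x_r))$, the density of $\mu_i^n$ relative to $\nu_0$. By \eqref{eq:bounded} and Azuma's inequality,
\[
\TV(\mu_i^n,\nu_i)=\E_{\nu_0}(W_i-L_i)_+\le\tfrac32\,\nu_0(F)\le3e^{-\alpha^2/(8\sigma^2)}=3(\sigma^2/k)^2,
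\]
and this is at most $\sigma^2/k$. \qed

\subsubsection{Proof of Lemma~\ref{lem:single}}

Write $a=a(A)$ and $\lambda=a/(8\alpha\sigma)$, so that $|\lambda_i|\le1/(4\sigma)$. Fix $r$, condition on $x_1,\dots,x_{r-1}$, and put $\delta_i=\lambda_ih_{i,r}$. These are now constants with $|\delta_i|\le1/\sigma$. Expanding the product, and using $\E_{\mu_0}\varphi_i=0$ and \eqref{eq:corr}, we get
\[
\E_{\mu_0}\prod_{i=1}^k(1+\delta_i\varphi_i)
=1+\sum_{|S|\ge2}\Bigl(\prod_{i\in S}\delta_i\Bigr)\E_{\mu_0}\prod_{i\in S}\varphi_i\le1+\frac1n .
\]
Also $|\delta_i\varphi_i|\le2\rho|\lambda_i|\le1/2$, so \eqref{eq:log} gives $e^{\delta_i\varphi_i}\le(1+\delta_i\varphi_i)\,e^{4\rho^2\lambda_i^2}$. Multiplying over $i$ and taking the expectation over $x_r$,
\[
\E\Bigl[e^{\sum_i\lambda_i(W_{i,r}-W_{i,r-1})}\Bigm|x_1,\dots,x_{r-1}\Bigr]\le\Bigl(1+\frac1n\Bigr)e^{4\rho^2\|\lambda\|^2}.
\]
Apply this for $r=n,\dots,1$ in turn. Together with Jensen's inequality conditioned on $A$, it yields
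\[
\nu_0(A)\,e^{\langle\lambda,a\rangle}\le\E_{\nu_0}e^{\sum_i\lambda_i(W_i-1)}\le e^{1+4\sigma^2\|\lambda\|^2}.
\]
Taking logarithms,
\[
1+\ln\frac1{\nu_0(A)}\ge\langle\lambda,a\rangle-4\sigma^2\|\lambda\|^2
=\frac{\|a\|^2}{8\alpha\sigma}-\frac{\|a\|^2}{16\alpha^2}\ge\frac{\|a\|^2}{16\alpha\sigma},
\]
where the last step uses $\sigma\le\alpha$. \qed

\subsubsection{Proof of Lemma~\ref{lem:multi}}

Identify each leaf with its rectangle $R=A_1\times\dots\times A_m$, so that $Q_i(R)=\prod_j\nu_i(A_j)$. A rectangle with a $\nu_0$-null side is null under every product of the measures $\nu_0,\dots,\nu_k$, and we ignore it. All expectations below are over $R\sim Q_0$.

The rectangles partition the input space. So for every $i\in[k]$ and $j\in[m]$,
\[
\E\,[1+a_i(A_j)]=\sum_R\nu_i(A_j)\prod_{j'\ne j}\nu_0(A_{j'})=1,
\]
the sum being the total mass of a product of probability measures. Hence $\E\,a_i(A_j)=0$. Since $a_i(A_j)\ge-1/2$, inequality \eqref{eq:log} gives
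\[
\KL(Q_0\|Q_i)=-\sum_{j=1}^m\E\ln\bigl(1+a_i(A_j)\bigr)\le\sum_{j=1}^m\E\,a_i(A_j)^2 .
\]
Summing over $i$ and applying Lemma~\ref{lem:single} to each side $A_j$,
\[
\sum_{i=1}^k\KL(Q_0\|Q_i)\le16\alpha\sigma\,\E\sum_{j=1}^m\Bigl(1+\ln\frac1{\nu_0(A_j)}\Bigr)
=16\alpha\sigma\Bigl(m+\E\ln\frac1{Q_0(R)}\Bigr).
\]
The last expectation is the entropy of a distribution on at most $2^B$ leaves, so it is at most $B$. \qed

\subsection{Proof of Theorem~\ref{thm:mem}}

After multiplication by $n$, each term on the left of \eqref{eq:corr} is nonincreasing in $n$. We may therefore increase $n$ to $\lfloor1/(10^4\rho^2\ln k)\rfloor$ and keep both hypotheses. Then $\sigma^2\ge1/(2\cdot10^4\ln k)$, so $\Lambda\le\ln(2\cdot10^4\,k\ln k)\le16\ln k$.

We must have $t>n$. Otherwise \eqref{eq:log} gives $\KL(\mu_0^t\|\mu_i^t)\le t\rho^2\le\sigma^2$ for every $i$, and by Pinsker's inequality the average success probability is at most $1/k+\sigma<2/3$.

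Now divide the stream into $\lceil t/n\rceil\le2t/n$ consecutive blocks of at most $n$ samples, one block per party. In each pass, each party runs the algorithm on its block and broadcasts the resulting state. This protocol has error $1/3$ and sends at most $2ts\ell/n$ bits. By Theorem~\ref{thm:main}, $2ts\ell/n\ge k/(12000\,n\rho^2\sqrt{\ln k})$. \qed

\subsection{Proof of Theorem~\ref{thm:binary}}

The family is $\CD(\rho)$ with the uniform distribution as center, and $\varphi_I(x)=\rho\prod_{i\in I}x_i$. For $I\ne J$, some coordinate lies in exactly one of the two sets, so $\E_{\mu_0}\varphi_I\varphi_J=0$. The last assertion of Theorem~\ref{thm:main}, with $\ell=2$, then gives \eqref{eq:corr} for every $n\ge k^6$. This proves the communication bound. The memory bound follows from Theorem~\ref{thm:mem} with $n=k^6$. \qed

\end{document}
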